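# The Minimax Regret of Reinforcement Learning From Abstracted Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees a Markov decision process only through a state abstraction receives samples that are neither independent nor identically distributed. Starre, Loog, Congeduti and Oliehoek showed that learning in polynomially many steps is still possible when the abstraction approximately preserves the model. We determine how many steps are needed. Suppose there are $X$ abstract states and $A$ actions, and that some abstract policy guarantees a given average reward with a bias function of span $H$. For arbitrary abstractions, the minimax regret against that reward over $T\ge HXA$ steps is, up to logarithmic factors,
$$\min\{T,\ (H^2XA)^{1/3}T^{2/3},\ X\sqrt{HAT}\}.$$
For large $T$ this exceeds the rate for Markov observations by a factor $\sqrt X$. For approximate model similarity, we also give an efficient model-based learner that recovers the Markov rate, up to the order of the abstraction error. Finally, we reduce the abstraction loss in the R-MAX guarantee of Starre et al. by a factor of three and remove its ergodicity assumption.

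## 1 Introduction

Online learning in tabular Markov decision processes (MDPs) is well understood. With $X$ states, $A$ actions and optimal bias span $H$, the optimal regret after $T$ steps is of order $\sqrt{HXAT}$ (Jaksch et al., 2010; Zhang and Ji, 2019; Zamir et al., 2026). When the state space is too large, one groups states and learns over the groups. The observed process is then no longer Markov, and these results do not apply.

Starre et al. (2023) call this setting *RL from Abstracted Observations* (RLAO). Their Theorem 2 is a martingale $L_1$ inequality for the empirical abstract model. From it they derive their performance guarantee, Theorem 4: under approximate model similarity, R-MAX approaches the optimal average reward, up to an abstraction loss, in polynomially many steps. This leaves open the best polynomial, the best loss, and what can be learned under other abstractions.

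We address all three questions. In place of the $L_1$ inequality, we use a one-sided exponential inequality that does not require the model to be estimated accurately. It leads to upper bounds for every abstraction, and we prove a matching lower bound. The closest earlier results are for episodic problems (Appel and Kosoy, 2025; Liu et al., 2026b). Our bounds need no resets, and for our benchmark they are smaller than theirs in the episodic case as well. Section 5 gives the comparison.

## 2 Background

### 2.1 RL From Abstracted Observations

The MDP has a finite set $\mathcal S$ of *ground states* and a set $\mathcal A$ of $A$ actions. Action $a$ in state $s$ produces a reward $r\in[0,1]$ and a next state $s'$. We denote the expectation over this pair by $\mathbb E_{s,a}$.

An abstraction is a surjection $\phi:\mathcal S\to\mathcal X$, with $|\mathcal X|=X$. We write $x=\phi(s)$ and $x'=\phi(s')$, and we write $s\in x$ when $\phi(s)=x$. The agent acts along a single trajectory and observes only its rewards and the abstract states $x_t$. The symbol $\mathbb E_t$ conditions on the whole ground history up to and including $(s_t,a_t)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

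### 2.2 The Guarantee for R-MAX

Consider two ground states in the same abstract state, under the same action. Let $\eta_R$ be the largest possible difference between their mean rewards. Let $\eta_P$ be the largest total variation distance between their laws of $x'$. Starre et al. bound the difference of these laws by $\eta_T$ in each coordinate, so $\eta_P\le X\eta_T/2$.

Let $\mathrm{Opt}$ be the best average reward among ground policies with $\epsilon$-return mixing time $\tau$. The only property we use is that, from every ground state, some policy has expected $\tau$-step return at least $\tau(\mathrm{Opt}-\epsilon)$.

Starre et al. assume an ergodic MDP with deterministic rewards. In the stronger form stated in their appendix, their Theorem 4 gives average reward
$$\mathrm{Opt}-3\bar\Delta-2\epsilon,\qquad \bar\Delta=\eta_R+\tfrac12(\tau-1)X\eta_T. \tag{1}$$
Their proof allots on the order of $\tau^3X^4A/\epsilon^3$ steps to exploration.

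### 2.3 Planning With an Abstraction

Our benchmark is the reward that an abstract policy secures whichever ground states lie behind the observations.

**Definition 1 (Guaranteed gain).** The number $\rho_\phi(H)$ is the largest $\rho$ for which there are $h:\mathcal X\to[0,H]$ and $\pi:\mathcal X\to\mathcal A$ with
$$\mathbb E_{s,\pi(x)}[r+h(x')]\ge\rho+h(x)\qquad\text{for all }x\text{ and all }s\in x. \tag{2}$$
The regret is $\mathrm{Reg}(T)=T\rho_\phi(H)-\sum_{t\le T}r_t$.

The maximum exists by compactness, lies in $[0,1]$, and is nondecreasing in $H$. The next lemma relates it to the ground optimum.

**Lemma 1.** *Let $g:\mathcal S\to[0,H]$ and $q(s,a)=\mathbb E_{s,a}[r+g(s')]$. Suppose that $\max_aq(s,a)\ge\rho+g(s)$ for all $s$. Let $\eta_Q$ be the largest value of $|q(s_1,a)-q(s_2,a)|$ with $\phi(s_1)=\phi(s_2)$. Then*
$$\rho_\phi(H)\ge\rho-\min\{\Delta,\eta_Q\},\qquad\text{where }\Delta=\eta_R+H\eta_P.$$
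*If $\rho\ge0$ and the optimal $\tau$-step return is at least $\tau\rho$ from every state, such a function $g$ exists with $H=\tau-1$.*

In a weakly communicating MDP we can take $\rho$ to be the optimal gain $\rho^*$ and $g$ the optimal bias. The lemma then covers both approximate model similarity and approximate $Q^*$ abstractions. Its constant is the best possible over all $A$.

**Observation 1.** *There are MDPs with optimal bias span $H$ and $\eta_Q=\Delta>0$ in which every learner has long-run average reward $\rho^*-(1-1/A)\Delta$.*

Both statements are proved in Appendix B.

## 3 Optimal Learning From Abstracted Observations

Section 3.1 reduces learning to sustaining a given reward level. Section 3.2 shows that the Markov rate is unattainable in general. Section 3.3 gives learners that attain the correct rate.

### 3.1 The General Approach: Holding a Target

**Definition 2.** A procedure that takes a target $\theta\in(0,1)$ has *margin* $\mu>0$, *budget* $B\ge1$ and *risk* $\delta'$ if the following holds. For every $\theta\le\rho_\phi(H)-\mu$ and every initial ground state, with probability at least $1-\delta'$,
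$$\sum_{t\le n}(\theta-r_t)\le B\qquad\text{for all }n.$$

Ordinary binary search does not find a good target. Favourable ground states can sustain a target above $\rho_\phi(H)$ for a long time, so only failures are informative. Nevertheless, the search costs only a logarithmic factor.

**Lemma 2.** *Given such a procedure and $\epsilon\in(0,1]$, there is a learner for which, with probability at least $1-3\delta'/\epsilon$,*
$$\mathrm{Reg}(T)\le(\mu+\epsilon)T+50(B+1)\log_2(2/\epsilon)\qquad\text{for all }T.$$

The proof is in Appendix C.

### 3.2 Why the Markov Rate Fails

Put
$$\mathcal R=\min\{T,\ (H^2XA)^{1/3}T^{2/3},\ X\sqrt{HAT}\}.$$

**Theorem 1.** *There are absolute constants $c>0$ and $X_0$ with the following property. Let $X\ge X_0$, $A\ge2$, $H\ge1$ and $T\ge HXA$. For every learner there are an ergodic MDP with deterministic rewards and an abstraction with $X$ abstract states such that*
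$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\mathcal R/\ln X.$$

**Counterexample.** The ground state contains a hidden clock that divides time into $W$ windows. In each window, a constant fraction of the abstract states forms a binary tree with one secret good path. When the window ends, only the $O(\log X)$ states on that path are retired. The other states are reused for a new search, at a slightly lower value.

Each abstract state lies on at most one secret path, so one stationary policy is right in every window. The learner, however, must solve $W$ independent searches, which costs about $\sqrt{HXAWT}$. The supply of states limits $W$ to about $X/\log X$, and this gives the third term of $\mathcal R$. The values must also stay in $[0,H]$, and this gives the second term. Appendix D contains the proof.

### 3.3 Guarantees Using Supermartingales

Fix $H\ge1$ and $\epsilon\in(0,1]$, and define
$$\lambda=\frac{\epsilon}{8H},\qquad \sigma=2\lambda H=\frac\epsilon4,\qquad \omega=\frac{\lambda\epsilon}2,\qquad G=\{0,\omega,2\omega,\dots\}\cap[0,\sigma].$$
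The grid has $J=|G|\le5H/\epsilon$ points. For a target $\theta$, a function $v:\mathcal X\to\mathbb R$ and an observed transition $(x,r,x')$, let
$$\partial v=v(x')-v(x),\qquad Z^v=\lambda(r-\theta)+\partial v.$$
A subscript $t$ means evaluation on the transition at time $t$. We call $(u,\pi)\in G^{\mathcal X}\times\mathcal A^{\mathcal X}$ a *witness* for $\theta$ if
$$\mathbb E_{s,\pi(x)}\exp(-Z^u)\le1\qquad\text{for all }x\text{ and all }s\in x. \tag{3}$$

**Lemma 3.** *Every $\theta\le\rho_\phi(H)-\epsilon$ has a witness. Moreover, if $(u,\pi)$ is a witness and $x$ maximizes $u-v$, then $\mathbb E_{s,\pi(x)}\exp(-Z^v)\le1$ for all $s\in x$.*

Inequality (3) holds for each ground state separately, so it does not matter which ground states the history selects. It also permits $\lambda$ of order $\epsilon/H$, where Azuma–Hoeffding would require $\epsilon/H^2$. This is the source of the optimal dependence on $H$ in our main result.

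**Theorem 2.** *Let $H\ge1$, $\epsilon,\delta\in(0,1]$ and $L=\ln(4HXA/(\epsilon\delta))$. In each case below there is a learner, with inputs $X,A,H,\epsilon,\delta$, such that with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le C\epsilon T+C\kappa\,\frac{HXA}{\epsilon}L^3\qquad\text{for all }T.$$
*Here $C\ge1$ is an absolute constant.*

- *(a) For every abstraction, $\kappa=X$.*
- *(b) For every abstraction, $\kappa=H/\epsilon$, with polynomial time per step.*
- *(c) If $\Delta=\eta_R+H\eta_P\le\epsilon$, then $\kappa=1+\epsilon X$, with a model-based learner and polynomial time per step.*

Lemma 3 and Theorem 2 are proved in Appendix E. Learner (a) weights all candidate witnesses. It chooses $v$ so that, in every abstract state, a fixed share of the weight is being tested. Learner (b) lowers $v$ one state at a time by a sequential test. Learner (c) also lowers $v$, but it re-evaluates old samples through the empirical model.

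**Corollary 1.** *In the range of Theorem 1, the minimax expected regret over all MDPs and abstractions is $\mathcal R$, up to logarithmic factors.*

*Proof.* Take $\delta=1/T$. Use (a) with $\epsilon=X\sqrt{HA/T}$, or (b) with $\epsilon=(H^2XA/T)^{1/3}$, whichever $\epsilon$ is smaller. If both exceed one, use $\mathrm{Reg}(T)\le T$. Theorem 1 gives the converse. ∎

Now suppose the MDP is weakly communicating with bias span at most $H$. By Lemma 1, the regret against the *ground* optimum satisfies
$$T\rho^*-\sum_{t\le T}r_t\le\min\{\Delta,\eta_Q\}\,T+\tilde O(\mathcal R)$$
with high probability. The learner does not need to know $\Delta$ or $\eta_Q$. If $\Delta$ is known, part (c) with $\epsilon=\max\{\Delta,\sqrt{HXA/T}\}$ gives
$$T\rho^*-\sum_{t\le T}r_t\le O(\Delta T)+\tilde O\big(\sqrt{HXAT}+HX^2A\big).$$

## 4 An Illustration: The R-MAX Setting Revisited

We return to the setting of Section 2.2, now without ergodicity or deterministic rewards.

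**Corollary 2.** *There is a learner whose realized average reward, with probability at least $1-\delta$, is at least $\mathrm{Opt}-\bar\Delta-2\epsilon$ at all times $T\ge T_0$, where*
$$T_0=\tilde O\Big(\frac{\tau XA}{\epsilon^2}\min\Big\{X,\frac\tau\epsilon\Big\}\Big).$$
*A polynomial-time learner achieves this with $T_0=\tilde O(\tau^2XA/\epsilon^3)$. If $\eta_R+\tau\eta_P\le\epsilon/(3C)$, a polynomial-time model-based learner achieves $\mathrm{Opt}-2\epsilon$ with $T_0=\tilde O(\tau XA/\epsilon^2+\tau X^2A/\epsilon)$.*

*Proof.* We may assume $\mathrm{Opt}\ge\epsilon$. Lemma 1 gives
$$\rho_\phi(\tau)\ge\mathrm{Opt}-\epsilon-\eta_R-(\tau-1)\eta_P\ge\mathrm{Opt}-\epsilon-\bar\Delta.$$
Apply Theorem 2 with $H=\tau$ and accuracy $\epsilon/(3C)$. Choose $T_0$ so that the second term of its bound equals $\epsilon T_0/3$. ∎

Compared with (1), the abstraction loss falls from $3\bar\Delta$ to $\bar\Delta$. Even with polynomial computation, the number of steps falls from order $\tau^3X^4A/\epsilon^3$ to $\tilde O(\tau^2XA/\epsilon^3)$.

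## 5 Related Work

**RL With Abstraction.** For one approximate model with error $\eta$, in an MDP of diameter $D$, Ortner et al. (2014) give regret $\tilde O(DX^{3/2}A\sqrt T)+O(D\eta T)$. They also show that aggregation can change the gain by order $D\eta$. Dong et al. (2019) obtain square-root dependence on the number of aggregate states for episodic $Q^*$ abstractions, plus a term linear in the error. We do not subsume that result.

For a single trajectory, Dong et al. (2021) obtain a $T^{4/5}$ rate, which they note becomes $T^{2/3}$ when $T$ is known. Their asymptotic loss is four times a discounted analogue of $\eta_Q$. Our rate is $\sqrt T$, with coefficient one on $\eta_Q$.

**Robust MDPs and Uninformed Games.** Definition 1 treats the hidden state as an opponent, a view used for planning by Givan et al. (2000) and by Petrik and Subramanian (2014). The closest online results are episodic. Tian et al. (2021) and Liu et al. (2026a) obtain worst-case rates of order $T^{2/3}$.

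To compare the $\sqrt T$ results, take episodes of length $H$ from a fixed start. Let there be $X$ states in total, spread evenly over the stages, and rewards in $[0,1]$ per step. The maximin value of a deterministic policy then satisfies (2) with span $H$.

| Result | Setting | Regret, up to logarithms |
|---|---|---|
| Appel and Kosoy (2025) | episodic | $X^{3/2}\sqrt{AT}$ |
| Liu et al. (2026b) | episodic | $HX\sqrt{AT}$ |
| Theorem 2(a) | episodic or continuing | $X\sqrt{HAT}$ |

Our bound is smaller by factors $\sqrt{X/H}$ and $\sqrt H$, respectively. None of these three learners is computationally efficient. Liu et al. compete with randomized policies, which is a stronger benchmark than ours, against an opponent that commits to a Markov policy in each episode. The lower bound they invoke is the Markov one. To our knowledge, Theorem 1 is the first to show that linear dependence on $X$ is necessary, and that the exponent $2/3$ is optimal when $X$ is large.

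**Markov Observations.** For the identity abstraction, Theorem 2(c) matches the worst-case bound of Zamir et al. (2026), including its lower-order term. Our proof uses the splitting of the estimation error around a fixed value function from Azar et al. (2017).

**Origins of the Techniques.** Hypotheses that bet on observations appear in Appel and Kosoy (2025), and weights on candidate value tables appear in Liu et al. (2026b). Balancing candidates among cones is the idea behind the fixed-point algorithm of Chen et al. (2024). Our balanced point is a tropical median, computed by transportation as in Comăneci and Joswig (2022).

Inequality (3) is a risk-sensitive Bellman inequality (Howard and Matheson, 1972). Learner (b) resembles progress-measure algorithms for energy games (Brim et al., 2011). Holding a target is a form of satisficing (Hajiabolhassan and Ortner, 2023). Within one window, our lower bound uses the standard argument of Jaksch et al. (2010).

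## 6 Discussion and Future Work

Learner (a) takes time exponential in $X$. Learner (b) is efficient, but it is minimax optimal only for $T$ up to about $X^4A/H$. Whether $X\sqrt{HAT}$ can be attained efficiently remains open, as does the exact rate against randomized abstract policies. All three learners take $H$ as an input.

The abstractions in Theorem 1 are far from model similar. Under model similarity, we obtain either the sharp coefficient on $\Delta$, through (a) and (b), or the Markov rate with a larger coefficient, through (c). We have not shown that both can be had at once.

## 7 Conclusion

Learning from abstracted observations does not require an accurate abstract model. It suffices that some abstract policy guarantees the desired reward in the sense of (2). At accuracy $\epsilon$, the worst-case price of the hidden state is a factor $\min\{X,H/\epsilon\}$ in the number of steps, up to logarithms. When the model similarity error is below $\epsilon$, this factor disappears from the leading term.

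## A Standard Tools

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^b$ with probability at most $e^{-b}$. We also use the inequality $e^z\le1+z+z^2$ for $|z|\le1$.

**Lemma 4.** *Let $\xi_t\in[-1,1]$ be determined by the history through transition $t$. With probability at least $1-e^{-b}$,*
$$\sum_{t\le n}\xi_t\le b+\sum_{t\le n}\mathbb E_t[\xi_t+\xi_t^2]\qquad\text{for all }n.$$

*Proof.* We have $\mathbb E_te^{\xi_t}\le\exp\mathbb E_t[\xi_t+\xi_t^2]$. Apply Ville's inequality. ∎

**Lemma 5.** *If $f_1\ge f_2\ge\cdots$ map $\mathcal X$ to $[0,1/2]$, then $\sum_{t\le n}(f_t(x_{t+1})-f_t(x_t))\le X$.*

*Proof.* The sum equals $f_n(x_{n+1})-f_1(x_1)+\sum_{t<n}(f_t-f_{t+1})(x_{t+1})$. Each coordinate decreases by at most $1/2$ in total. The sum is therefore at most $(1+X)/2\le X$. ∎

## B Bounds on the Guaranteed Gain

*Proof of Lemma 1.* Let $h(x)=\max_{s\in x}g(s)$, attained at $s_x$. Let $a=\pi(x)$ maximize $q(s_x,\cdot)$. Since $h(x')\ge g(s')$, every $s\in x$ satisfies both
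$$\mathbb E_{s,a}[r+h(x')]\ge\mathbb E_{s_x,a}[r+h(x')]-\Delta\ge q(s_x,a)-\Delta$$
and
$$\mathbb E_{s,a}[r+h(x')]\ge q(s,a)\ge q(s_x,a)-\eta_Q.$$
Since $q(s_x,a)\ge\rho+h(x)$, the first claim follows.

For the second claim, let $V_n$ be the optimal $n$-step return, and put $g=\max_{0\le n<\tau}(V_n-n\rho)$. Its values lie in $[0,\tau-1]$. Monotonicity of the Bellman operator gives
$$\max_aq(\cdot,a)\ge\rho+\max_{1\le n\le\tau}(V_n-n\rho)\ge\rho+g.$$
The last step uses $V_\tau-\tau\rho\ge0=V_0$. ∎

*Proof of Observation 1.* The ground state is $(x,k)$. The bit $x\in\{0,1\}$ is observed, and the key $k\in\mathcal A$ is hidden and redrawn uniformly at each step. Fix $\eta_R<1$ and $0<\eta_P\le p\le1/2$. Set
$$r=(1-\eta_R)x+\eta_R\mathbf 1\{a=k\},\qquad \Pr(x'=1)=p+(1-2p)x+\eta_P\mathbf 1\{a=k\}.$$
With $H=(1-\eta_R)/(2p)$, we get
$$\mathbb E_{s,a}[r+Hx']-Hx=Hp+\Delta\mathbf 1\{a=k\}.$$
Hence $Hx$ is the optimal bias, $\rho^*=Hp+\Delta$ and $\eta_Q=\Delta$. Every learner matches the key with conditional probability $1/A$, so its average reward tends to $Hp+\Delta/A$. ∎

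## C Searching for the Target

*Proof of Lemma 2.* Let $B'=B+1\ge2$ and $\Lambda=\log_2(2/\epsilon)$. The learner keeps integers $U$ and $d$, initially $\lceil1/\epsilon\rceil$ and $1$. Each *run* starts the procedure afresh with target $\theta=(U-d)\epsilon$. If $\theta\le0$, the run uses arbitrary actions. A run can end in two ways.

- It *fails* as soon as its deficit $\sum(\theta-r_t)$ exceeds $B$. Then $(U,d)$ becomes $(U-d,2d)$.
- Otherwise, if $d\ge2$, it *passes* after $\lceil2B'/(d\epsilon)\rceil$ steps. Then $d$ is halved.

A failed run has $\theta>0$. Hence $U\ge1$ and $d\le2/\epsilon$ throughout, and there are fewer than $1/\epsilon$ failures. Passes never outnumber failures, so there are at most $3/\epsilon$ runs.

Let $j=\lfloor(\rho_\phi(H)-\mu)/\epsilon\rfloor<1/\epsilon$. If $j<0$ the claim is trivial, so assume $j\ge0$. With probability at least $1-3\delta'/\epsilon$, no run with $\theta\le j\epsilon$ fails. On this event, $D=U-j\ge1$ throughout.

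The *cost* of the first $n$ steps of a run is
$$\sum(j\epsilon-r_t)\le B'+(d-D)\epsilon n.$$
A failed run has $d<D$ and costs at most $B'$. Call a passed run *cheap* if $D\ge2d$, and *expensive* otherwise. A cheap run costs at most $-B'$. An expensive or unfinished run costs at most $3B'+2\le4B'$. This includes the case $d=1$, where $d-D\le0$.

Let $n_F,n_C,n_E$ count the failed, cheap and expensive runs up to time $T$. Then $n_F-n_C-n_E=\log_2d\le\Lambda$. The total cost is therefore at most $B'(\Lambda+5n_E+4)$.

To bound $n_E$, consider $\psi=\max\{0,\log_2(4d/D)\}$, which starts at most $2$. An expensive run lowers $\psi$ by one, and a cheap run does not raise it. A failure changes $D$ to $D'=D-d$ and raises $\psi$ by at most $1+\log_2(D/D')$. It can raise $\psi$ only if $8d>D'$, in which case $\log_2(D/D')>\log_2(9/8)>1/6$. So every increase is at most $7\log_2(D/D')$.

These increases sum to at most $7\Lambda$, which gives $n_E\le2+7\Lambda$. The total cost is at most $B'(36\Lambda+14)\le50B'\Lambda$. Since $j\epsilon\ge\rho_\phi(H)-\mu-\epsilon$, the lemma follows. ∎

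## D Proof of the Lower Bound

**Parameters.** Choose $\ell$ with $X/8<2^\ell\le X/4$, and set
$$K=2^\ell A,\qquad N=\Big\lfloor\frac T{\ell+1}\Big\rfloor,\qquad W_0=\Big\lfloor\frac X{2\ell+2}\Big\rfloor,$$
$$\gamma=2^{-8}\min\Big\{1,\Big(\frac{H^2K}N\Big)^{1/3},\Big(\frac{HKW_0}N\Big)^{1/2}\Big\},\qquad W=\min\Big\{W_0,\Big\lceil\frac H{4\gamma}\Big\rceil\Big\}.$$
For large $X_0$ we have $K\ge32$ and $1\le W\le N$. For either value of $W$,
$$\gamma^2\le2^{-16}HKW/N. \tag{4}$$

A *round* consists of $\ell+1$ steps. Split the first $N$ rounds into $W$ nonempty consecutive *windows* of at most $2N/W$ rounds each. Window $k$ has *level* $c_k=H/2-(k-1)\gamma$, which lies in $[H/4,H/2]$.

**The MDP.** We call abstract states *labels*. Two labels, $\oplus$ and $\ominus$, are special. Distinct other labels are placed on the nodes of a complete binary tree of depth $\ell$. An *arm* is a leaf together with an action, so there are $K$ arms.

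Draw secret arms $I_1,\dots,I_W$ independently and uniformly. After window $k<W$, replace the $\ell+1$ labels on the path from the root to the leaf of $I_k$ by unused labels, in a fixed order. All other labels stay in place. This uses at most $2^{\ell+1}+1+(W-1)(\ell+1)\le X$ labels.

A ground state is a pair (clock, label), and $\phi$ returns the label. The clock advances at every step and stops after round $N$. The process starts at the root. At step $i+1\le\ell$ of a round, a label at depth $i$ moves to its left child under action $1$, and to its right child under any other action. The reward is $1/2$.

For the last step of a round in window $k$, let $c'$ be the level of the next round. Below, "root" means the root label of that round. After round $N$, keep the current level and root.

| Label | Reward | Transition |
|---|---|---|
| leaf | $1/2$ | to $\ominus$ with probability $\frac1{8c'}$; to $\oplus$ with probability $\frac{1/8+c_k-c'-\gamma\mathbf 1\{\text{arm}\ne I_k\}}{H-c'}$; otherwise to the root |
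| $\oplus$ | $3/4$ | to the root with probability $\frac1{4(H-c')}$; otherwise stay |
| $\ominus$ | $1/4$ | to the root with probability $\frac1{4c'}$; otherwise stay |

In every case not described, the reward is $1/2$ and the label is unchanged. A leaf moves to a special label with probability at most $7/(8H)$. A special label moves to the root with probability between $1/(4H)$ and $1$.

**The guaranteed gain is at least $1/2$.** Put $h(\oplus)=H$ and $h(\ominus)=0$. Each other label lies on at most one secret path. If $x$ lies on the path of window $k'$, put $h(x)=c_{k'}$ and let $\pi(x)$ follow that path, choosing the secret action at the leaf. For the remaining labels, put $h=0$ and choose $\pi$ arbitrarily.

We check (2) with $\rho=1/2$ in window $k$. It holds with equality at the special labels and in the cases not described. It is trivial at tree labels with $h=0$. Every other tree label $x$ has $h(x)=c_{k'}$ for some $k'\ge k$.

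Suppose $x$ is internal. The child chosen by $\pi$ is a node on the path of window $k'$. Its current label therefore lies on the path of some window $k''\in[k,k']$, and $c_{k''}\ge c_{k'}$.

Suppose $x$ is a leaf. The table gives
$$\mathbb E\,h(x')=c_k-\gamma\mathbf 1\{\text{arm}\ne I_k\}. \tag{5}$$
If $k'=k$, then $\pi$ plays $I_k$, and (5) equals $h(x)$. If $k'>k$, then (5) is at least $c_k-\gamma\ge h(x)$.

**The learner plays many wrong arms.** Let $M$ count the rounds that start at the root and end with an arm other than the secret one. Sum the expected changes of $h$ over the rounds, using (5) and the equalities at the special labels. This gives
$$\mathbb E\sum_{t\le T}(1/2-r_t)\ge\gamma\,\mathbb EM-H/2. \tag{6}$$

The probability $p_n$ that round $n$ starts at the root satisfies
$$p_{n+1}\ge p_n\Big(1-\frac7{8H}\Big)+\frac{1-p_n}{4H}.$$
The right side is affine in $p_n$, and it is at least $1/8$ at both $p_n=1/8$ and $p_n=1$. Hence $p_n\ge1/8$ for all $n$.

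Consider window $k$, with $n$ rounds. Condition on $I_1,\dots,I_{k-1}$ and on the earlier history. The labelling is then fixed, and $I_k$ is still uniform. Let $P_i$ be the law of the observations in this window, up to its last action, when $I_k=i$. Let $P_0$ be the law when every arm is treated as wrong. Let $N_i$ count the plays of arm $i$.

The laws $P_0$ and $P_i$ differ only in the transitions after arm $i$. There, mass $\gamma/(H-c_k)$ moves between $\oplus$ and the root. Under $P_i$, these two outcomes have probabilities at least $1/(8(H-c_k))$ and $1/8$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_0\|P_i)\le\Big(\frac{8\gamma^2}{H-c_k}+\frac{8\gamma^2}{(H-c_k)^2}\Big)\mathbb E_{P_0}N_i\le\frac{48\gamma^2}H\,\mathbb E_{P_0}N_i.$$
Pinsker's inequality, Jensen's inequality and (4) now yield
$$\frac1K\sum_i\mathbb E_{P_i}N_i\le\frac nK+n\sqrt{\frac{24\gamma^2n}{HK}}\le\frac n{16}.$$

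Averaged over the secret arms, $\mathbb EM\ge N/8-N/16$. By (6), some choice of secret arms gives expected regret at least $\gamma N/16-H/2$.

We have $N\ge T/(2\ell+2)$, $W_0\ge X/(4\ell+4)$ and $K\ge XA/8$. Hence $\gamma N$ is at least a constant times $\mathcal R/\ln X$. Since $\mathcal R\ge HXA$, the term $H/2$ is absorbed when $X_0$ is large.

Finally, mix every transition with the uniform law on ground states, with weight $\nu>0$. The MDP becomes ergodic, and the lower bound decreases by at most $\nu(HT+T^2)$. Taking $\nu$ small proves Theorem 1. ∎

## E Proof of the Main Result

We construct three procedures with risk $\delta'=\delta\epsilon/3$, margin $O(\epsilon)$ and budget $O(\kappa HXAL^2/\epsilon)$. Theorem 2 then follows from Lemma 2. Throughout, $b=\ln(4XA/\delta')=O(L)$. If $\theta\in(0,1)$ and $v$ has span at most $\sigma$, then $|Z^v|\le\lambda+\sigma\le3/8$.

### E.1 Existence of a Witness

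*Proof of Lemma 3.* Let $(h,\pi)$ satisfy (2) with $\rho=\rho_\phi(H)$, and put $z=r-\rho\in[-1,1]$. Then
$$e^{-\lambda z}(1-\lambda h(x'))\le(1-\lambda z+\lambda^2)(1-\lambda h(x'))\le1-\lambda(z+h(x'))+2\lambda^2H.$$
Under $\pi$, the expectation of the right side is at most
$$1-\lambda h(x)+2\lambda^2H\le(1-\lambda h(x))e^{\omega},$$
because $\lambda H\le1/8$ and $4\lambda^2H=\omega$. So the function $u_0=-\ln(1-\lambda h)$, whose values lie in $[0,\sigma]$, satisfies
$$\mathbb E_{s,\pi(x)}\exp(-\lambda z-\partial u_0-\omega)\le1.$$

Round $u_0$ down to $u\in G^{\mathcal X}$. Then $\partial u\ge\partial u_0-\omega$. Also $\lambda(r-\theta)\ge\lambda z+2\omega$. Hence $Z^u\ge\lambda z+\partial u_0+\omega$, which proves (3).

If $x$ maximizes $u-v$, then $\partial v\ge\partial u$ on every transition from $x$. This proves the second claim. ∎

### E.2 Part (a): Testing a Median Candidate

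Let $\mathcal F=G^{\mathcal X}\times\mathcal A^{\mathcal X}$, with elements $f=(u_f,\pi_f)$, and let $m=1/(XA)$.

**Lemma 6.** *For positive weights $w$ on $\mathcal F$ with total $W$, there are a function $v$ of span at most $\sigma$, a policy $\hat\pi$, and stakes $\alpha(f,x)\ge0$ such that:*

1. *$\sum_x\alpha(f,x)\le1$ for every $f$.*
2. *$\sum_fw(f)\alpha(f,x)=mW$ for every $x$.*
3. *If $\alpha(f,x)>0$, then $x$ maximizes $u_f-v$ and $\pi_f(x)=\hat\pi(x)$.*

*Proof.* Maximize $\sum_{f,x}q(f,x)u_f(x)$ over $q\ge0$, subject to $\sum_xq(f,x)=w(f)$ and $\sum_fq(f,x)=W/X$. By linear programming duality, there are $y$ and $v$ with $y(f)+v(x)\ge u_f(x)$, and equality holds wherever the optimal $q$ is positive. Thus $q(f,x)>0$ implies that $x$ maximizes $u_f-v$.

Every $x$ has such an $f$. Hence $v(x)-v(x')\le u_f(x)-u_f(x')\le\sigma$ for all $x'$.

By the pigeonhole principle, we can choose $\hat\pi(x)$ so that
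$$Q_x=\sum_{f:\,\pi_f(x)=\hat\pi(x)}q(f,x)\ge mW.$$
The stakes
$$\alpha(f,x)=\frac{mW}{Q_x}\cdot\frac{q(f,x)}{w(f)}\,\mathbf 1\{\pi_f(x)=\hat\pi(x)\}$$
have all three properties. ∎

**Procedure.** Start with weights $1/|\mathcal F|$, and let $F(y)=\sqrt{1+y/4}$. Repeat the following *phase*.

1. Apply Lemma 6 to the current weights $w$, and set $Y_x=0$ for all $x$.
2. At each step, play $\hat\pi(x_t)$ and add $Z_t^v$ to $Y_{x_t}$. The current weight of $f$ is $w(f)\prod_xF(Y_x)^{\alpha(f,x)}$.
3. End the phase when some $Y_x\le-2$.

Since $|Z_t^v|\le3/8$, we always have $Y_x>-5/2$, and the weights stay positive.

**A witness keeps its weight.** Suppose $\theta\le\rho_\phi(H)-\epsilon$, and let $f^*$ be a witness. Write $1/F(y)=\Psi(e^{-y})$, where $\Psi(z)=(1-\frac14\ln z)^{-1/2}$. On $(0,e^{5/2}]$, the function $\Psi$ is increasing. It is also concave there, because
$$\Psi''(z)=\frac{\frac14\ln z-\frac58}{8z^2(1-\frac14\ln z)^{5/2}}\le0.$$

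If $\alpha(f^*,x_t)=0$, the weight of $f^*$ does not change at time $t$. Otherwise, Lemmas 3 and 6 give $\mathbb E_te^{-Z_t^v}\le1$. Writing $Y$ for the value of $Y_{x_t}$ before the step, Jensen's inequality gives
$$\mathbb E_t\frac{F(Y)}{F(Y+Z_t^v)}\le1.$$
The same bound holds for this ratio raised to the power $\alpha(f^*,x_t)\in[0,1]$. The reciprocal of the weight of $f^*$ is therefore a supermartingale. By Ville's inequality, with probability at least $1-\delta'$, that weight never falls below $\delta'/|\mathcal F|$.

**A deficit reduces the total weight.** Weighted AM–GM and property 1 give
$$\prod_xF(Y_x)^{\alpha(f,x)}\le1+\sum_x\alpha(f,x)(F(Y_x)-1).$$
By property 2, the total weight during a phase is at most its initial value times $\exp\big(m\sum_x(F(Y_x)-1)\big)$. We now use
$$F(y)-1=\frac y8-\frac{(F(y)-1)^2}2\qquad\text{and}\qquad\sum_xY_x\le\lambda\sum_{t\in\text{phase}}(r_t-\theta)+\frac14.$$
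The second relation holds because $\partial v$ telescopes and $\sigma\le1/4$.

In a completed phase, some $Y_x\le-2$, and for that state $(F(Y_x)-1)^2/2\ge1/32$. This cancels the boundary term $\frac18\cdot\frac14$. Only the unfinished phase retains that term. After any $n$ steps, the total weight is thus at most
$$\exp\Big(\frac m8\Big(\lambda\sum_{t\le n}(r_t-\theta)+\frac14\Big)\Big).$$

Comparing this with the weight of $f^*$ gives
$$\lambda\sum_{t\le n}(\theta-r_t)\le8XA\big(X\ln(AJ)+\ln(1/\delta')\big)+\tfrac14.$$
The margin is $\epsilon$ and the budget is $O(HX^2AL/\epsilon)$. ∎

### E.3 Part (b): Descending by Sequential Tests

**Procedure.** List $G\times\mathcal A$ in nonincreasing order of the first coordinate. Each abstract state $x$ keeps a pointer to an entry $(v(x),\hat\pi(x))$, initially the first. It also keeps a counter $Y_x$, initially zero.

At time $t$, play $\hat\pi(x_t)$ and add $Z_t^v$ to $Y_{x_t}$. If $Y_{x_t}\le-b$, advance that pointer and reset its counter. If a list is exhausted, act arbitrarily from then on. Each step takes a constant number of arithmetic operations.

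**Analysis.** Suppose $\theta\le\rho_\phi(H)-\epsilon$, and let $(u,\pi)$ be a witness. Let $t_0$ be the first step after which some state $x$ leaves the entry $(u(x),\pi(x))$. At all steps up to $t_0$, we have $v\ge u$.

At such a step, a state $x$ that points to its witness entry maximizes $u-v$. By Lemma 3, $e^{-Y_x}$ is a supermartingale from the moment $x$ reaches that entry until time $t_0$. Ville's inequality and a union bound give $\Pr(t_0<\infty)\le Xe^{-b}\le\delta'$.

If $t_0=\infty$, no list is exhausted. Each of the $XAJ$ state–entry pairs accumulates a score of at least $-b-1$. The functions $v_t$ are nonincreasing in $t$, so Lemma 5 gives
$$\lambda\sum_{t\le n}(\theta-r_t)=\sum_{t\le n}\partial_tv_t-\sum_{t\le n}Z_t^{v_t}\le X+XAJ(b+1).$$
The margin is $\epsilon$ and the budget is $O(H^2XAL/\epsilon^2)$. ∎

### E.4 Part (c): Descending on the Empirical Model

For $\epsilon>1/18$ the claim is trivial with $C\ge18$. Assume therefore that $\Delta\le\epsilon\le1/18$, so that $\sigma\le1/72$.

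**Procedure.** Start with $v\equiv\max G$. At time $t$, define
$$I(x,a)=b+\sum_{i<t:\,(x_i,a_i)=(x,a)}Z_i^v,$$
with every past transition evaluated at the *current* $v$. This index depends only on the visit counts and the empirical model. While some $x$ has $v(x)>0$ and $\max_aI(x,a)<0$, lower $v(x)$ by $\omega$. Call the resulting function $v_t$, and play an action that maximizes $I(x_t,\cdot)$. There are at most $XJ$ decrements in total, so each step takes polynomial time.

**Step 1: Consequences of model similarity.** We will use the following *transfer bound*. If $f$ has span $O(\sigma)$, then $\mathbb E_{s,a}[\lambda r+f(x')]$ varies by at most
$$\lambda\eta_R+O(\sigma)\eta_P=O(\lambda\epsilon)$$
as $s$ ranges over one abstract state.

Suppose $0<\theta\le\rho_\phi(H)-\epsilon$, and fix a witness $(u,\pi)$ that maximizes $\sum_xu(x)$. We claim that if $u(x)<\max G$, then
$$\mathbb E_{s,a}\big[Z^u-2(\partial u)^2\big]\le O(\lambda\epsilon)\qquad\text{for all }s\in x\text{ and all }a. \tag{7}$$

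Raising $u(x)$ by $\omega$ preserves (3) at the other abstract states. At $x$, it lowers $Z^u$ by at most $\omega$. By maximality, for each $a$ some $s\in x$ must therefore satisfy $\mathbb E_{s,a}e^{-Z^u}>e^{-\omega}\ge1-\omega$. For that state, $\mathbb E_{s,a}[Z^u-(Z^u)^2]<\omega$. Since $(Z^u)^2\le2\lambda^2+2(\partial u)^2$ and $\lambda\le\epsilon$, the transfer bound gives (7).

**Step 2: The good event.** Let
$$\beta=\frac1{12\sigma},\qquad \Gamma_t=v_t+36v_t^2+\frac{(v_t-u)^2}\sigma.$$
The values of $\Gamma_t$ lie in $[0,3\sigma]$. With probability at least $1-4XAe^{-b}=1-\delta'$, the following four statements hold at all times. In the first three, the sums run over the visits so far to any one pair $(x,a)$.

- (E1) $\sum_iZ_i^u\ge-b$, if $a=\pi(x)$.
- (E2) $\sum_iZ_i^u\le b+\sum_i\mathbb E_{s_i,a}[Z^u+(Z^u)^2]$.
- (E3) $\sum_i\partial_ig\le(b+X\ln J)/\beta+\sum_i\mathbb E_{s_i,a}[\partial g+\beta(\partial g)^2]$ for every $g\in G^{\mathcal X}$.
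- (E4) $-\sum_{t\le n}Z_t^{\Gamma_t}\le b-\sum_{t\le n}\mathbb E_t[Z_t^{\Gamma_t}-(Z_t^{\Gamma_t})^2]$.

Statement (E1) follows from (3) and Ville's inequality. The others follow from Lemma 4, with a union bound over the $J^X$ functions $g$ in (E3). We work on this event from now on.

If $v\ge u$ and $v(x)=u(x)$, then $I(x,\pi(x))\ge0$ by (E1), so $v(x)$ is not lowered. By induction, $v_t\ge u$ for all $t$. The same argument covers states with $v_t(x)=0$. Hence $I(x_t,a_t)\ge0$ at every step.

**Step 3: A one-step inequality.** Fix $t$, and write $v=v_t$, $g=v-u\in G^{\mathcal X}$, $\Gamma=\Gamma_t$ and $V_f=\mathbb E_t(\partial f)^2$. Let $n_t$ count the earlier visits to $(x_t,a_t)$. For a sufficiently large absolute constant $C_1$, put
$$b_1=2b+\frac{b+X\ln J}\beta,\qquad \zeta_t=\frac{b_1}{\max\{1,n_t\}}+C_1\lambda\epsilon,\qquad \Xi=2V_u+\beta V_g+\zeta_t.$$

Since $Z^v=Z^u+\partial g$, statements (E2) and (E3) give
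$$0\le I(x_t,a_t)\le b_1+\sum_i\mathbb E_{s_i,a_t}\big[Z^v+2\lambda^2+2(\partial u)^2+\beta(\partial g)^2\big].$$
Divide by $n_t$, and use the transfer bound to replace each $s_i$ by $s_t$. This yields
$$\mathbb E_tZ^v\ge-\Xi.$$
The inequality is trivial when $n_t=0$, since $b_1\ge1$. It implies $\mathbb E_t\partial v\ge-\Xi-\lambda$.

If $g(x_t)>0$, then $u(x_t)<\max G$, and (7) gives $\mathbb E_tZ^u\le\Xi$. In that case $\mathbb E_t\partial g\ge-2\Xi$.

The identity $\partial(f^2)=(\partial f)^2+2f(x)\partial f$, together with $72\sigma=18\epsilon\le1$, now gives
$$\mathbb E_t\partial(36v^2)\ge36V_v-\Xi-18\lambda\epsilon,\qquad \mathbb E_t\partial(g^2/\sigma)\ge V_g/\sigma-4\Xi.$$
Adding the three contributions,
$$\mathbb E_tZ^\Gamma\ge36V_v+V_g/\sigma-6\Xi-18\lambda\epsilon.$$

Next, $|Z^\Gamma|\le\lambda+2|\partial v|+2|\partial g|$ and $V_u\le2V_v+2V_g$. Therefore
$$\mathbb E_t(Z^\Gamma)^2\le3\lambda^2+12V_v+12V_g,\qquad 6\Xi\le24V_v+\Big(24+\frac1{2\sigma}\Big)V_g+6\zeta_t.$$
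Since $1/(2\sigma)\ge36$, the net coefficients of $V_v$ and $V_g$ are nonnegative. We conclude that
$$\mathbb E_t\big[Z^\Gamma-(Z^\Gamma)^2\big]\ge-6\zeta_t-19\lambda\epsilon. \tag{8}$$

**Step 4: Summation.** Since $v_t\ge u\ge0$ and $v_t$ is nonincreasing in $t$, so is $\Gamma_t$. Lemma 5, (E4) and (8) give
$$\lambda\sum_{t\le n}(\theta-r_t)\le X+b+6\sum_{t\le n}\zeta_t+19\lambda\epsilon n.$$
Separating the visits according to whether $n_t>b_1/(\lambda\epsilon)$,
$$\sum_{t\le n}\frac{b_1}{\max\{1,n_t\}}\le\lambda\epsilon n+XAb_1\Big(2+\ln\frac{b_1}{\lambda\epsilon}\Big).$$

We have $1/\beta=3\epsilon$, so $b_1=O((1+\epsilon X)L)$. Hence, for an absolute constant $C_2$ and all $n$,
$$\sum_{t\le n}(\theta-C_2\epsilon-r_t)\le O\big((1+\epsilon X)HXAL^2/\epsilon\big).$$

To hold a target $\theta'$, run the procedure with $\theta=\theta'+C_2\epsilon$. This gives margin $(C_2+1)\epsilon$ and the required budget, which completes the proof of Theorem 2. ∎
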